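# Adaptive Neighborhood Selection When the Search Triggers Its Own Breakpoints

Claude

*Autonomous unpublished manuscript*

Adaptive Large Neighborhood Search (ALNS) chooses among $K$ heuristics whose effectiveness changes during the search. Sow et al. (2026) model this choice as a bandit with $B$ breakpoints. They state a dynamic regret bound of $O(K\sqrt{TB\log T})$ for a policy tuned to $B$ and the horizon $T$. Their analysis, like the sharper parameter-free analyses in the bandit literature, fixes the breakpoints in advance. However, a heuristic usually gains or loses effectiveness because the solution has improved, so the solver moves the breakpoints itself. We let each breakpoint be triggered by an unknown monotone condition on elapsed time and accumulated improvement. We introduce PaceMAB, an anytime policy that knows only $K$, and prove that its dynamic regret is $O(\sqrt{K(B+1)T})$. Under diminishing returns, the same bound holds against the optimal state-dependent policy of the induced Markov Decision Process (MDP). Both bounds are optimal up to an absolute constant, and we show that neither monotonicity assumption can be dropped.

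## 1 Introduction

Anytime solvers for Multi-Agent Path Finding (MAPF) repeatedly destroy and repair part of a solution (Li et al. 2021). Choosing the destroy heuristic is a Multi-Armed Bandit (MAB) problem whose reward is the decrease in solution cost. For piecewise-stationary rewards, the main theorem of Sow et al. (2026) bounds the dynamic regret of their sliding-window policy DyMAB($\alpha$-UCB) by $O(KT\log W/W+KBW)$, with a constant that depends on the reward gaps. Tuning the window $W$ to $B$ and $T$ gives $O(K\sqrt{TB\log T})$.

However, a solver that improves faster reaches each stage of the search sooner. This has two consequences. First, the breakpoints depend on the policy, which the known analyses for unknown $B$ exclude. Second, the best heuristic along the solver's own trajectory is an incomplete benchmark, because another policy would visit other states. Sow et al. leave the comparison with an optimal state-dependent policy as future work.

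The first issue is a real obstacle. Parameter-free policies re-test discarded arms at random times, and they rely on breakpoints being independent of those times. When progress is slow, the search can wait just below a threshold, so the first reward earned by a test can end the segment being tested.

To address this, we introduce PaceMAB, which monitors the pace of the search as well as the rewards. Our contributions are 1) a dynamic regret bound of $O(\sqrt{K(B+1)T})$ for breakpoints triggered by time, progress, or any monotone combination of them, with no assumption on gaps, segment lengths or the rate of progress; 2) the same bound against all state-dependent policies under diminishing returns; and 3) a matching lower bound, together with counterexamples when either assumption is removed. The model of Sow et al. satisfies both assumptions.

Section 2 reviews earlier results and Section 3 defines the model. Section 4 describes PaceMAB, Section 5 analyzes it, and Section 6 concludes.

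## 2 Related Work

DyMAB builds on Sliding-Window UCB (Garivier and Moulines 2008). When $B$ is known, Exp3.S has regret $O(\sqrt{K(B+1)T\log(KT)})$ (Auer et al. 2002), and variants handle adaptive adversaries (Audibert and Bubeck 2010). When $B$ is unknown, AdSwitch achieves $O(\sqrt{K(B+1)T\log T})$ (Auer, Gajane, and Ortner 2019). Chen et al. (2019) and Wei and Luo (2021) extend this rate, up to logarithms, to richer problems. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) count only changes of the best arm, and Zhang (2026) adapts to the number of switches of an arbitrary comparator, each with further logarithmic factors. All these results for unknown $B$ assume an oblivious environment. Marinov and Zimmert (2021) show that adapting to the number of comparator switches is impossible against a general adaptive adversary. We know of no earlier parameter-free bound of order $\sqrt{BT}$, even with logarithmic factors, for the breakpoints considered here.

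Comparison with the counterfactual trajectory of another policy is known as policy regret (Arora et al. 2012). It has been bounded when an arm's reward depends on its own pull count (Heidari et al. 2016; Seznec et al. 2020) or on its recent pulls (Malik et al. 2022). In our setting the reward of one arm changes the future of all arms, and the effect does not expire.

PaceMAB borrows several ideas. Random re-testing at many scales comes from AdSwitch. Splitting the regret around an optimistic level, and giving priority to shorter tests, come from Wei and Luo (2021). Wang (2025) obtains such a level from a stationary regret bound. Our probes are sequential tests (Wald 1945) against an aspiration level, as in Liu and Halpern (2020). Backtracking to tolerate a constant error probability follows Feige et al. (1994). The main additions are the reward caps and stall-weighted alarms of Section 4.2, which handle breakpoints caused by the tests themselves.

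## 3 Background

### 3.1 Problem Formalization

In round $t$ the policy pulls one of $K\ge2$ arms and observes only its reward $r_t\in[0,1]$. In ALNS, $r_t$ is the normalized accepted improvement, so $X_t=\sum_{s<t}r_s$ is the decrease in the Sum of Delays so far.

**Definition 1 (Progress-Driven Bandit).** *The rounds are divided into segments. At the start of each segment the environment, knowing the past, chooses reward distributions $\nu_1,\dots,\nu_K$ and a set $U\subseteq\mathbb N\times[0,\infty)$. The set is upward closed: if $(\tau,x)\in U$, $\tau'\ge\tau$ and $x'\ge x$, then $(\tau',x')\in U$. Within the segment, each pull of arm $i$ gives a fresh draw from $\nu_i$. The segment ends as soon as its length $\tau$ and its total reward $x$ satisfy $(\tau,x)\in U$.*

The choice $U=\{\tau\ge\tau_0\}$ gives ordinary breakpoints. The choice $U=\{x\ge x_0\}$ ends the segment when the cost has fallen by $x_0$. We write $\mu^*(t)$ and $\bar\mu(t)$ for the maximum and the average of the $K$ means in round $t$. We write $B_T$ for the number of segments starting in rounds $2,\dots,T$.

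**Definition 2 (Dynamic Pseudo-Regret).** $R_T=\mathbb E\sum_{t=1}^T(\mu^*(t)-r_t)$.

**Definition 3 (Progress MDP).** *In round $t$, arm $i$ pays a draw from $\nu_i(t,X_t)$, whose mean is $\mu_i(t,X_t)$. The MDP has $B$ breakpoints if there is a function $J(t,x)\in\{0,\dots,B\}$, nondecreasing in both arguments, such that $\nu_i(t,x)=\nu_i(t',x')$ for all $i$ whenever $t\le t'$, $x\le x'$ and $J(t,x)=J(t',x')$. It has diminishing returns if $\mu^*(t,x)=\max_i\mu_i(t,x)$ is nonincreasing in $x$. Its value $V_T^*$ is the supremum of $\mathbb E X_{T+1}$ over all policies, including those that know the MDP.*

For example, $J$ may count how many of $B$ given times and cost levels have been passed. Diminishing returns restricts only the best mean. Individual arms may improve with progress, and the best mean may rise with time. In the model of Sow et al. nothing depends on $x$, so the condition holds.

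### 3.2 Tools from Stationary Bandits

We use four standard facts.

* **(F1)** If $S_m$ are the partial sums of i.i.d. variables in $[0,1]$ with mean at least $v+\zeta$, where $\zeta>0$, then $\mathbb P(\exists m:S_m-vm\le-x)\le e^{-8\zeta x}$. This follows from Hoeffding's lemma and Ville's inequality.
* **(F2)** If adapted variables in $[0,1]$ have conditional means summing to at most $y$, then their sum is at least $x>0$ with probability at most $(ey/x)^x$ (Chernoff's bound).
* **(F3)** On any stationary bandit with rewards in $[0,1]$ and horizon $n\ge K$, the policy MOSS has pseudo-regret at most $49\sqrt{Kn}$ (Audibert and Bubeck 2009).
* **(F4)** There is an absolute $c>0$ such that, for $n\ge K$, every policy has pseudo-regret at least $c\sqrt{Kn}$ on some stationary Bernoulli bandit (Auer et al. 2002, Section 5).

## 4 PaceMAB for Neighborhood Selection

The policy uses two absolute constants, fixed in the analysis: first $A$, a multiple of 3, and then $D$.

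### 4.1 Runs and Backtracking

PaceMAB works in *runs*. A run at level $\ell\ge0$ has precision $\epsilon=2^{-\ell}$ and lasts at most $N=AK/\epsilon^2$ rounds, which we number from 1. Its *scales* are $\eta_k=2^k\epsilon$ for $0\le k\le\ell$.

The policy keeps a stack of entries $(u,i^\circ)$. Here $u$ is an upper estimate of the best mean and $i^\circ$ is an *incumbent* arm.

**Algorithm 1: PaceMAB.** Start with an empty stack and repeat the following.

1. Let $\ell$ be the height of the stack and, if $\ell\ge1$, let $(u,i^\circ)$ be its top entry. Start a run at level $\ell$.
2. Give the rounds $t\equiv0\pmod3$ to a fresh copy of MOSS with horizon $N/3$.
3. If $\ell=0$, play the other rounds arbitrarily. Otherwise follow Algorithm 2 if $u\ge2\epsilon$, and Algorithm 3 if $u<2\epsilon$.
4. If an alarm is raised, end the run and pop the top entry.
5. If $N$ rounds pass without an alarm, push $(\min\{1,\hat\mu+\epsilon/8\},i')$. Here $\hat\mu$ is the average reward of MOSS, and $i'$ is the arm it pulled in one of its rounds, chosen uniformly.

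### 4.2 High-Yield Runs

For integers $n\ge1$ put
$$q_k=\frac{2^k}{N},\qquad d_{k,n}=\frac{nAK}{\eta_k^2}=\frac{nN}{4^k},\qquad Q_{k,n}=10+Anu\,d_{k,n}.$$

**Definition 4 (Probe).** *A probe of scale $k$ examines arms $1,\dots,K$ in order. With $\eta=\eta_k$, it abandons the current arm once the number $m$ and the reward sum $S$ of its own pulls of that arm satisfy*
$$S-(u+2\eta-\zeta)m\le-\frac1{\sqrt{\eta\zeta}}\quad\text{for some }\zeta\in\{\eta,2\eta,4\eta,\dots,1\}.\tag{1}$$
*It is finished once it has abandoned all arms. Finished or not, it is live from its launch until it is discarded. A live probe earns flag $n$ as soon as either of the following happens:*

* *(i) it is unfinished at the end of the $d_{k,n}$ rounds beginning with its launch;*
* *(ii) the total reward of all pulls made by the policy in those rounds reaches $Q_{k,n}$.*

To measure pace, round $t$ produces a *tick* with probability $r_t$. The *stall age* is $a_t=t-t'$, where $t'$ is the last round before $t$ with a tick, or 0 if there is none.

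**Algorithm 2: Round $t$ of a high-yield run.**

1. Launch at most one probe, choosing scale $k$ with probability $q_k$. A launch of scale $k$ discards all earlier probes of scale at least $k$.
2. If $t\equiv1\pmod 3$, then with probability $\epsilon/2$ pull a uniformly random arm (a *check*). Otherwise pull $i^\circ$.
3. If $t\equiv2\pmod 3$, let the newest live unfinished probe pull. If there is none, pull $i^\circ$.
4. At the end of the round, raise an alarm if any of the following holds:
   * **(A1)** $\sum_{s\le t}(u-r_s)>D\epsilon N$;
   * **(A2)** for some $k$ and $n$, at least $2^k/n^8$ probes of scale $k$ have earned flag $n$;
   * **(A3)** $\sum_{s\le t}(ua_s)^2>DN$;
   * **(A4)** $\sum_{\text{checks }s\le t}\min\{a_s,\epsilon N\}\,r_s>D\epsilon N$.

At most one probe of each scale is live at any time. Rule (ii) ensures that a probe launched far from a threshold is flagged even if it reaches that threshold. The search can stay close to a threshold for long only by stalling, and (A3) and (A4) limit the reward that stalls can hide.

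### 4.3 Low-Yield Runs

When $u<2\epsilon$, the incumbent may make no progress at all. Exploration is then almost free, so the policy tests continuously.

**Algorithm 3: A low-yield run.**

1. Assign each round $t\not\equiv0\pmod3$ independently to scale $k$ with probability $p_k=\sqrt{\eta_k}/4$. With the remaining probability, pull $i^\circ$.
2. Group the rounds of scale $k$ into consecutive *trials* of $8K/\eta_k$ pulls.
3. A trial examines the arms in order. It leaves an arm once its $m$ pulls of that arm have reward sum $S\le\eta_km/2-1$. After leaving arm $K$ it plays arbitrarily.
4. A completed trial *succeeds* if its total reward is at least $2K$. Let $Z_k$ count the successes at scale $k$.
5. Raise an alarm if **(A5)** $\sum_kKZ_k/p_k>D\epsilon N$.

## 5 Theoretical Analysis of PaceMAB

Throughout, $C$ denotes an absolute constant that may change from line to line. In Steps 1–3 below it depends on neither $A$ nor $D$.

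**Theorem 1 (Dynamic Regret Bound of PaceMAB).** *There are absolute constants $A$, $D$ and $C$ such that, in every progress-driven bandit and for every $T$,*
$$R_T\le C\sqrt{K(\mathbb EB_T+1)T}.$$

*Proof.* Call an entry at level $\ell$ *accurate* if the current means satisfy $\mu^*\le u\le\mu_{i^\circ}+2^{-\ell}$. A run *errs* if it pops an accurate entry or pushes an inaccurate one. We prove two claims, each conditional on everything up to the start of a run, including the parameters of the current segment.

* **Claim I.** If the current segment never ends, the run errs with probability at most $1/6$.
* **Claim II.** Cut the run at the horizon, and let $b\ge1$ be the expected number of segments that it meets. Then its expected regret is at most $C\sqrt{KNb}$.

Steps 1–3 prove Claim I. In these steps the environment is stationary, and we continue the run for $N$ rounds regardless of alarms.

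**Step 1: The new entry.**

By (F3) and the variance bound for the reward noise, both $\mathbb E|\hat\mu-\mu^*|$ and $\mathbb E(\mu^*-\mu_{i'})$ are at most $50\sqrt{3/A}\,\epsilon$. The new entry is accurate if $|\hat\mu-\mu^*|\le\epsilon/8$ and $\mu^*-\mu_{i'}\le\epsilon/4$. For large $A$, Markov's inequality shows that this fails with probability at most $1/12$.

It remains to show that an accurate top entry leads to an alarm with probability at most $1/12$. Assume accuracy in Steps 2 and 3.

**Step 2: Cost and length of a probe.**

Draw each probe's rewards in advance, as independent i.i.d. sequences for the $K$ arms. Fix a probe with $\eta=\eta_k$ and an arm with $\Delta=u-\mu_i\ge0$. Let $m$ be the number of pulls needed to abandon the arm.

Take the largest admissible $\zeta\le\max\{\eta,\Delta/2\}$. The walk in (1) has drift at most $-\max\{\eta,\Delta/2\}$ and increments at least $-2$. Wald's identity gives
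$$\mathbb Em\le\frac{3}{\sqrt{\eta\zeta}\,\max\{\eta,\Delta/2\}}.$$
Hence $\Delta\,\mathbb Em\le3\Delta/\eta^2$ if $\eta\ge\Delta/2$. Otherwise $\zeta\ge\Delta/4$, and $\Delta\,\mathbb Em\le12/\sqrt{\eta\Delta}$.

On average $\eta_k/\epsilon$ probes of scale $k$ are launched. The expected shortfall relative to $u$ over all probe pulls is therefore at most
$$\frac1\epsilon\sum_{i=1}^K\Bigg(\sum_{\eta_k\ge\Delta_i/2}\frac{3\Delta_i}{\eta_k}+\sum_{\eta_k<\Delta_i/2}12\sqrt{\frac{\eta_k}{\Delta_i}}\Bigg)\le\frac{CK}\epsilon\le C\epsilon N,\tag{2}$$
because both inner sums are geometric.

Taking $\zeta=\eta$ in (1), Hoeffding's inequality gives $\mathbb P(m>j)\le e^{-\eta^2j/2}$ for integers $j\ge2/\eta^2$. So $\mathbb Ee^{c_0\eta^2m}\le2$ for an absolute $c_0>0$. By convexity, the total number $L$ of pulls that the probe needs to finish satisfies
$$\mathbb E\exp(c_0\eta_k^2L/K)\le2.\tag{3}$$

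**Step 3: False alarms.**

*Alarm (A2).* Condition on the past and on a launch of scale $k$. Let $d=d_{k,n}$ and $\theta=c_0\eta_k^2/K$.

If the probe earns flag $n$ by rule (i), then all $d/3$ probe rounds in its window went to it or to later probes of larger scale. By (3) and Jensen's inequality, a probe of scale $j>k$ has $\mathbb Ee^{\theta L}\le1+4^{k-j}$. Also $\sum_{j>k}q_j4^{k-j}\le q_k$ and $q_kd\le n$. The exponential Markov inequality bounds the probability of (i) by
$$2e^{q_kd-\theta d/3}\le2e^{n-c_0An/3}.$$
All means are at most $u$, so (F2) bounds the probability of (ii) by $(e/(An))^{10}$. Thus flag $n$ has conditional probability at most $\gamma n^{-10}$, where $\gamma\to0$ as $A\to\infty$.

A probe earns no flags after the next launch of its scale. Successive conditioning therefore shows that $j$ given rounds all launch probes of scale $k$ that earn flag $n$ with probability at most $(q_k\gamma n^{-10})^j$. With $j=\lceil2^k/n^8\rceil$, the pair $(k,n)$ raises an alarm with probability at most
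$$\binom Nj(q_k\gamma n^{-10})^j\le(e\gamma/n^2)^j.$$
At most $1+8\log_2n$ values of $k$ give $j=1$, and the others give distinct values $j\ge2$. If $e\gamma\le1/2$, the sum over $k$ and $n$ is at most $\sum_n(2+8\log_2n)e\gamma/n^2$. Fix $A$ so that this is at most $1/24$ and Step 1 holds.

*Alarm (A1).* The terms $u-r_t$ have nonnegative conditional means. Their expected total is at most $C\epsilon N$: use (F3) for MOSS, accuracy for the incumbent, the rate $\epsilon/2$ for checks, and (2) for probes. By Doob's inequality, the martingale part has expected maximum at most $\sqrt N\le\epsilon N$. So (A1) has probability at most $C/D$.

*Alarms (A3) and (A4).* Since $\mu_{i^\circ}\ge u-\epsilon\ge u/2$, every round $t\equiv1$ ticks with conditional probability at least $u/4$. Hence $\mathbb P(a_t>3j)\le(1-u/4)^j$, which gives $\mathbb E(ua_t)^2\le C$ and $\mathbb E(ua_t)\le C$. A check has conditional mean reward at most $u$. The two sums therefore have expectations at most $CN$ and $C\epsilon N$, and each alarm has probability at most $C/D$.

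*Alarm (A5).* Here all means are below $2\epsilon$. By (F2), a trial of scale $k$ succeeds with conditional probability at most $\min\{1,(8e2^{-k})^{2K}\}\le C4^{-k}$. On average at most $1+p_kN\eta_k/(8K)$ such trials start. Since $K/p_k\le4\epsilon N$,
$$\mathbb E\sum_k\frac{KZ_k}{p_k}\le C\sum_k4^{-k}\Big(\frac K{p_k}+N\eta_k\Big)\le C\epsilon N.$$
So (A5) also has probability at most $C/D$. Choosing $D$ large proves Claim I.

**Step 4: Regret of a high-yield run.**

We return to a general progress-driven bandit. Claim II is trivial at level 0, where $N=AK$. For $\ell\ge1$, let $\sigma$ be the last round of the run, cut at the horizon. Put $\delta=\epsilon\sqrt b$, so that
$$\delta N=AKb/\delta=\sqrt{AKNb}.\tag{4}$$
We must bound the expected regret by $C\delta N$, and we may assume $\delta\le1$. By (4), a charge of $CK/\delta$ per segment is affordable.

Let $g_t=(\mu^*(t)-u)_+$. By (A1), $\sum_{t\le\sigma}(u-r_t)\le D\epsilon N+1$, so it suffices to bound $\mathbb E\sum_{t\le\sigma}g_t$. Rounds with $g_t<64\delta$ contribute at most $64\delta N$.

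For a segment with $g\ge64\delta$, define its scale $k$ by $2\eta_k\le g<4\eta_k$. Put
$$\lambda_k=\eta_k/\delta>16,\qquad n=\lceil\lambda_k^{1/4}\rceil\le2\lambda_k^{1/4},\qquad d=d_{k,n},\qquad Q=Q_{k,n}.$$
These quantities depend only on $k$. Since $2^k\ge\lambda_k$,
$$gd\le8A\lambda_k^{-3/4}K/\delta,\qquad 2q_kd\le4\lambda_k^{-3/4}\le1/2.\tag{5}$$
Call a round $t\le\sigma$ of this segment *safe* if $(\tau+d,x+Q)\notin U$, where $\tau$ and $x$ are the length and reward of the segment before round $t$. Safety is determined before the random choices of round $t$.

*Safe rounds.* Call a probe *timely* if it is launched in a safe round and has the scale of that round's segment. Let $Y$ be the number of timely probes. Since $g_t<4\eta_k=4\epsilon Nq_k$,
$$\mathbb E\sum_{t\text{ safe}}g_t\le4\epsilon N\,\mathbb EY.\tag{6}$$

Fix a best arm in each segment. A timely probe *fails* if it is discarded within its first $d$ rounds, or if it abandons that arm while the segment lasts. The first event has conditional probability at most $d\sum_{j\le k}q_j\le1/2$, by (5). The best arm has mean at least $u+2\eta_k$, so (F1) bounds the probability of the second by $\sum_{j\ge0}e^{-8\cdot2^{j/2}}<1/4$. Thus $\mathbb EY\le4\mathbb EY'$, where $Y'$ counts the timely probes that do not fail.

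Consider such a probe, launched in round $t$. Let $t^*$ be the earlier of $t+d-1$ and the last round of its segment. There are two cases.

* Suppose $t^*<\sigma$. If $t^*=t+d-1$, the probe is unfinished at $t^*$, so it has earned flag $n$. Otherwise the segment ended earlier. Safety and upward closure then imply that rounds $t,\dots,t^*$ earned more than $Q$, so it has earned flag $n$ by rule (ii). No alarm occurred before round $\sigma$, so (A2) allows fewer than $2^k/n^8\le(\delta/\epsilon)/\lambda_k$ such probes of scale $k$.
* Suppose $t^*\ge\sigma$. Then the probe is live in round $\sigma$ and has the scale of the segment containing $\sigma$. There is at most one such probe in total.

The $\lambda_k$ double with $k$ and exceed 16, so $Y'\le1+\delta/\epsilon$. By (6), safe rounds contribute at most $32\delta N$.

*Unsafe rounds.* Let $t_1$ be the first unsafe round of a segment within the run. Call a round $t\in[t_1,\sigma]$ of the segment *exposed* if rounds $t_1,\dots,t-1$ earned less than $Q$.

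By upward closure, the segment is over once both $d$ rounds and reward $Q$ have accumulated from $t_1$ on. So at most $d$ unsafe rounds are not exposed, and by (5) they cost at most $CK/\delta$.

The exposed rounds of the segment form an interval with total reward at most $Q+1$. Given the history at the segment's first round in the run, they therefore contain at most $Q+1$ ticks in expectation. Let
$$h=\min\{K/\delta,\ \sqrt{\lambda_k}/u\}.$$
Between ticks the stall ages are distinct positive integers. So the expected number of exposed rounds with $a_t\le h$ is at most $h(Q+2)$. By (5), these rounds cost at most
$$gh(12+Anud)\le\frac{12K}{\delta}+An\sqrt{\lambda_k}\,gd\le(12+16A^2)\frac K\delta.$$

Now suppose $a_t>h$. If $a_t>\sqrt{\lambda_k}/u$, then $g_t<4\lambda_k\delta<4\delta(ua_t)^2$. Otherwise $a_t>K/\delta$. As $\epsilon N\ge K/\delta$, we then have $g_t\le K\bar\mu(t)\le\delta\min\{a_t,\epsilon N\}\bar\mu(t)$. In both cases,
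$$g_t\le4\delta(ua_t)^2+\delta\min\{a_t,\epsilon N\}\,\bar\mu(t).\tag{7}$$
By (A3), $\sum_{t<\sigma}(ua_t)^2\le DN$. The sum in (A4) is at most $(D+1)\epsilon N$ at round $\sigma$, and taking its expectation gives
$$\mathbb E\sum_{t\le\sigma,\ t\equiv1}\min\{a_t,\epsilon N\}\,\bar\mu(t)\le2(D+1)N.$$
Summing (7) over $t<\sigma$ and using $g_\sigma\le1$, the exposed rounds with $t\equiv1$ and $a_t>h$ cost at most $C\delta N$ in expectation.

Finally, $g_t$ is constant on each exposed interval, and the length of the interval is at most two plus three times its number of rounds $t\equiv1$. All exposed rounds therefore cost at most $C(\delta N+Kb/\delta)$. By (4), this proves Claim II for high-yield runs.

**Step 5: Regret of a low-yield run.**

Keep $\sigma$ and $\delta\le1$ as above. Since $r_t\ge0$, it suffices to bound $\mathbb E\sum_{t\le\sigma}\mu^*(t)$. A segment with $\mu^*\ge2\delta$ now has scale $k$ if $\eta_k\le\mu^*<2\eta_k$, which forces $\eta_k>\delta$. Let $G_k$ count the rounds $t\le\sigma$ with $t\not\equiv0$ in segments of scale $k$. Then
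$$\mathbb E\sum_{t\le\sigma}\mu^*(t)\le2\delta N+b+4\sum_{\eta_k>\delta}\eta_k\,\mathbb EG_k.\tag{8}$$

Call a trial *broken* if it is not completed within the run and within the segment where it began. Each segment starts at most one broken trial per scale. Let $Y_k$ count the trials of scale $k$ begun in segments of scale $k$. Every round counted by $G_k$ and assigned to scale $k$ belongs to one of these trials or to a broken one. Hence
$$p_k\,\mathbb EG_k\le\frac{8K}{\eta_k}(\mathbb EY_k+b).$$

For an arm with mean $\mu\ge\eta_k$ we have $\mathbb Ee^{-r}\le1-(1-e^{-1})\mu\le e^{-\eta_k/2}$. So $\exp(\eta_km/2-S)$ is a supermartingale. A trial counted by $Y_k$ therefore leaves the best arm during its segment with conditional probability at most $1/e$.

If it does not leave that arm and is not broken, then every arm it visits ends with $S\ge\eta_km/2-3/2$. Its total reward is then at least $4K-3K/2$, so it succeeds. Thus $\mathbb EY_k\le2(\mathbb EZ_k+b)$, and
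$$\sum_{\eta_k>\delta}\eta_k\,\mathbb EG_k\le16\,\mathbb E\sum_k\frac{KZ_k}{p_k}+24b\sum_{\eta_k>\delta}\frac K{p_k}\le16(D+4)\epsilon N+\frac{CKb}{\sqrt\delta}.$$
The last inequality uses (A5) and $K/p_k\le4\epsilon N$. Together with (4) and (8), this completes Claim II.

**Step 6: Total regret.**

We may assume $T\ge K$, since $R_T\le T$. Index by $\rho$ the runs that start by round $T$. Let $N_\rho$ be their maximal lengths and let $w_\rho=\sqrt{N_\rho}$.

The runs that push an entry by round $T$ have total length at most $T$. Any other run at a positive level either pops its entry or is the last run, and that entry was pushed by a run of length $N_\rho/4$. Hence
$$\sum_\rho N_\rho\le5T+AK\le CT.\tag{9}$$

At the start of each run, let $\Psi$ be the sum over the stack of $\pm\sqrt{AK}\,2^j$, where $j$ is the level of the entry. The sign is positive exactly for accurate entries. Initially $\Psi=0$, and we set $\Psi=0$ after the last run.

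Call a run *disturbed* if it is the last one or if the next run starts in a different segment. At most $B_T+1$ runs are disturbed. The change in $\Psi$ over run $\rho$ is at least

* $w_\rho$, if the run is undisturbed and does not err;
* $-2w_\rho$, if it is undisturbed and errs;
* $-6w_\rho$, if it is disturbed, because $|\Psi|\le2w_\rho$ before it and $|\Psi|\le4w_\rho$ after it.

Until the current segment ends, the run coincides with a run in an environment where that segment never ends. By Claim I, the second case thus has conditional probability at most $1/6$. Summing the changes and taking expectations gives
$$0\ge\frac12\,\mathbb E\sum_\rho w_\rho-7\,\mathbb E\sum_{\rho\text{ disturbed}}w_\rho.$$
By the Cauchy–Schwarz inequality and (9), $\mathbb E\sum_\rho w_\rho\le C\sqrt{(\mathbb EB_T+1)T}$.

Let $b_\rho$ be the quantity $b$ of Claim II for run $\rho$. Then $\mathbb E\sum_\rho(b_\rho-1)\le\mathbb EB_T$. Claim II, (9) and the Cauchy–Schwarz inequality give
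$$R_T\le C\sqrt K\ \mathbb E\sum_\rho\Big(w_\rho+\sqrt{N_\rho(b_\rho-1)}\Big)\le C\sqrt{K(\mathbb EB_T+1)T}.\qquad\square$$

**Theorem 2 (Regret Against the Optimal State-Dependent Policy).** *In every progress MDP with $B$ breakpoints and diminishing returns, and for every $T$, PaceMAB satisfies*
$$V_T^*-\mathbb EX_{T+1}\le C\sqrt{K(B+1)T}.$$

*Proof.* **Step 1: Reduction to Theorem 1.**

A segment starting at $(t_0,x_0)$ ends on the set
$$U=\{(\tau,x):J(t_0+\tau,x_0+x)>J(t_0,x_0)\}.$$
This set is upward closed, and $B_T\le B$. So Theorem 1 applies.

**Step 2: Comparison of trajectories.**

Run any policy on an independent copy of the MDP, with rewards $r'_t$ and progress $X'_t$. Let $H_t=X'_t-X_t$. Define $f$ by $f(0)=0$ and $f'(z)=\min\{1,z_+/\sqrt T\}$. Then $z\le f(z)+\sqrt T/2$ for all $z$. Since $|r'_t-r_t|\le1$,
$$f(H_{t+1})\le f(H_t)+f'(H_t)(r'_t-r_t)+\frac1{2\sqrt T}.$$

If $f'(H_t)>0$, then $X'_t>X_t$. Diminishing returns then bounds the conditional mean of $r'_t$ by $\mu^*(t,X_t)$. As $0\le f'\le1$, the middle term has conditional mean at most that of $\mu^*(t,X_t)-r_t$, which is nonnegative. Summing over $t$ gives $\mathbb EH_{T+1}\le R_T+\sqrt T$. Taking the supremum over policies proves the theorem. $\square$

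**Proposition 3 (Optimality of the Rate).** *If $T\ge K(B+1)$, every policy has $R_T=V_T^*-\mathbb EX_{T+1}\ge c\sqrt{K(B+1)T/2}$ on some instance with at most $B$ breakpoints at fixed times.*

*Proof.* This is the standard argument. Split the horizon into $B+1$ segments of length at least $\lfloor T/(B+1)\rfloor\ge K$. Once the earlier segments are fixed, the policy acts on the next one as a randomized bandit policy. Choose that segment's distributions by (F4), and sum over the segments. $\square$

**Proposition 4 (Necessity of the Assumptions).** *Let $K=2$.*

*(a) Suppose $U$ need not be upward closed. Every policy with regret at most $C_0\sqrt T$ on stationary instances has $R_T\ge T/8$ on an instance with $\mathbb EB_T\le4C_0\sqrt T$.*

*(b) Without diminishing returns, every policy has $V_T^*-\mathbb EX_{T+1}\ge T/2$ in some progress MDP with two breakpoints.*

*Proof.* (a) Let arm 1 always pay $1/2$. If arm 2 is Bernoulli$(1/4)$, the policy pulls it at most $4C_0\sqrt T$ times in expectation.

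Now let arm 2 pay a constant, drawn afresh from Bernoulli$(1/4)$ in each segment, and let $U=\{x\ne\tau/2\}$. Each segment ends at its first pull of arm 2, so the observations have the same law as before. This bounds $\mathbb EB_T$. The current constant is independent of the past observations, so $\mathbb E\mu^*(t)=5/8$, whereas $\mathbb Er_t\le1/2$.

(b) In round 1, one arm pays 1 and the other pays 0. Afterwards both arms pay 1 if $X_t\ge1$, and 0 otherwise. Then $V_T^*=T$. For one of the two labelings, the policy earns nothing with probability at least $1/2$. $\square$

Table 1 compares the guarantees. In the model of Sow et al., Theorem 1 improves their tuned bound by a factor $\sqrt{K\log T}$ and the bound of AdSwitch by a factor $\sqrt{\log T}$. The main gain lies in the last two columns.

**Table 1. Regret guarantees for $B\ge1$ breakpoints**

| Policy | Regret bound | Needs $B$ | Breakpoints | Benchmark |
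|---|---|---|---|---|
| DyMAB($\alpha$-UCB), as stated | $O(K\sqrt{BT\log T})$, gap-dependent | Yes | Fixed times | Best arm per round |
| AdSwitch | $O(\sqrt{KBT\log T})$ | No | Fixed times | Best arm per round |
| PaceMAB (Theorem 1) | $O(\sqrt{KBT})$ | No | Time and progress | Best arm per round |
| PaceMAB (Theorem 2) | $O(\sqrt{KBT})$ | No | Time and progress, diminishing returns | Optimal MDP policy |

A different policy is needed even for fixed breakpoints. The window of Garivier and Moulines covers the last $W$ rounds, whereas Algorithm 5 of Sow et al. keeps the last $W$ pulls of each arm, so their bound does not transfer to that pseudo-code. For example, let arm 1 pay $1/2$, and let arm 2 pay 0 until round $T/2$ and 1 afterwards. Suppose the initial exploration parameter $\alpha_0$ is constant, $T$ is large, and $8\alpha_0\le W\le T/4$. Then arm 2 is pulled at most $8\alpha_0+1$ times in the first half. Once the queue of arm 1 is full and arm 1 is selected, the decay of $\alpha$ keeps it selected forever. The regret is therefore linear.

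## 6 Conclusion

We have shown that breakpoints caused by the progress of the search cost no more, up to a constant factor, than breakpoints fixed in advance. This holds without knowing how many there are or what triggers them. Under diminishing returns, the same optimal rate holds against the best state-dependent policy. This answers the question of Sow et al. for MDPs whose state consists of the iteration count and the solution cost.

The result is theoretical: the constants are large, and we have not evaluated PaceMAB on MAPF benchmarks. Our bounds count every breakpoint, so they do not subsume the results for oblivious environments that count only changes of the best arm. Extending those results to progress-driven breakpoints, and allowing richer features of the solution in the state, remain open.
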